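# Affine Scaling with Upper Bounds Can Take Exponentially Many Iterations on Four Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanderbei, Meketon and Freedman extended their affine scaling algorithm to variables with upper bounds. We show that this extension is not polynomial, even with only four equality constraints. For every fixed step fraction in $(0,1)$ we construct nondegenerate problems with $n$ variables and polynomial encoding length on which the algorithm needs $2^{\Omega(n)}$ iterations to divide the optimality gap by three. The run starts from the vector of all ones, which lies close to the boundary. By contrast, for a fixed number of constraints, the continuous trajectories cross only polynomially many orthants around the center of the box, and the algorithm without upper bounds is polynomial on nondegenerate problems with a bounded feasible region.

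**Key Words.** Linear programming, Affine scaling, Upper bound constraints, Exponential lower bound.

**1. Introduction.** Vanderbei, Meketon and Freedman [12] proved that long-step affine scaling converges on nondegenerate linear programs. In their Section 6 they accommodate bounds $0\le x\le u$ by scaling each variable by the distance to its nearer bound. This version suits problems with many variables and few rows, and it was later used for quantile regression [5]. When the number of rows is fixed, such problems can be solved in a linear number of arithmetic operations [14].

We show that on these problems the convergence theorem cannot be strengthened to a polynomial bound. Four rows suffice for an exponential lower bound. The example is nondegenerate, so the algorithm does converge on it. The bound holds for every step fraction, including the value $0.97$ used in [12], and for adaptively chosen fractions that stay away from 0 and 1. It uses a starting point near the boundary. We do not settle what happens from the center of the box, or with fewer than four rows.

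The closest earlier work is that of Megiddo and Shub [7], who found affine scaling trajectories that pass near every vertex of the Klee–Minty cube. Their number of rows grows with the dimension, as it does in the lower bound for path-following methods in [1]. With a fixed number of rows, no construction that follows a continuous trajectory can work (Proposition 7). Our example uses an effect of the discrete steps instead. We know of no earlier superpolynomial bound for a fixed number of rows.

The algorithm goes back to Dikin [4]; see also [2]. On degenerate problems it converges for step fractions up to $2/3$ [10] and can fail for fractions near 1 [6], [8]. Our recursion, in which a gadget twice rewinds the smaller ones, is in the spirit of Vattani's example for $k$-means [13].

**2. The Algorithm.** Consider the problem

$$\text{minimize } c\cdot x\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u, \tag{1}$$

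where $A$ is $m\times n$ of rank $m<n$. At an interior feasible point put $d_i=\min(x_i,u_i-x_i)$. One iteration chooses a diagonal matrix $D$ and computes

$$w=(AD^2A^T)^{-1}AD^2c,\qquad r=c-A^Tw,\qquad x^+=x-tD^2r, \tag{2}$$

where $t$ is the fraction $\alpha$ of the longest feasible step. In [12], $D_{ii}=d_i$ and $\alpha$ is constant. We fix $\beta\in(0,\frac12]$ and allow, at each iteration, any choice with

$$\beta\le\alpha\le1-\beta,\qquad \beta d_i\le D_{ii}\le d_i. \tag{3}$$

This also covers the treatment of upper bounds by slack variables, for which $D_{ii}=(x_i^{-2}+(u_i-x_i)^{-2})^{-1/2}$.

A *circuit* is a nonzero vector of minimal support in the null space of $A$. We use the following strong form of nondegeneracy.

ASSUMPTIONS

(1) *There is an interior feasible point.*
(2) *In no basic solution, feasible or not, does a basic variable equal one of its bounds.*
(3) *Every circuit $g$ has $c\cdot g\ne0$.*

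THEOREM. *Fix $\beta\in(0,\frac12]$. For every large $N$ there is a rational problem* (1) *with $m=4$ and $n=18N+5$ that has the following properties. It satisfies the Assumptions, and its encoding length is polynomial in $N$, with degree depending on $\beta$. The point $x^0=\mathbf 1$ is interior and feasible. If $z^*$ is the optimal value, every run of* (2) *from $x^0$ that obeys* (3) *has*

$$c\cdot x^k-z^*>\tfrac13\,(c\cdot x^0-z^*)\qquad\text{for all }k\le2^N.$$

The set of runs is unaffected by a change of units in the variables. It is therefore enough to construct any starting point of polynomial encoding length, and then rescale it to $\mathbf 1$.

Below, $C$, $c_0$ and the constants implicit in $O(\cdot)$ and $\asymp$ are positive and depend only on $\beta$. Norms are Euclidean unless marked, and logarithms are binary.

**3. Behavior Near a Vertex.** Let $G\ge\max(4,n,1/\beta)$ satisfy the following conditions.

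- For every basis $B$, the entries of $A_B^{-1}A$ are at most $G$ in absolute value, and the nonbasic reduced costs $\bar r_i$ satisfy $1/G\le|\bar r_i|\le G$.
- Every circuit has $|c\cdot g|\ge\|g\|_1/G$.
- In every basic solution, the basic variables are at least $1/G$ from their bounds.
- We have $1/G\le u_i\le G$, and the objective varies by at most $G$ on the feasible region.

We can take $\log G$ polynomial in the encoding length. Put $\delta=G^{-10}$ and $H=G^{30}$.

An iterate is *near* a vertex if each nonbasic variable is within $\delta$ of its value at that vertex. It is *far* if it is near no vertex. A *stay* is a maximal sequence of consecutive iterates near one vertex. We assume that $x^0$ is far.

*Time* means the sum of the step lengths $t$, and not the number of iterations. The *depth* of a variable at one of its bounds is the reciprocal of its distance from that bound. If no bound is named, the nearer one is meant.

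PROPOSITION 1.

(a) *Each step lowers the objective by $t\|Dr\|^2\ge\beta\|Dr\|$, and changes each depth by at most $G^2t$.*

(b) *We have $\|x^+-x\|_1\le G_0(c\cdot x-c\cdot x^+)$, where $G_0\le G^4$ depends only on $A$, $c$ and $\beta$.*

(c) *Far iterates have $\|Dr\|\ge\delta/G^2$. They are finite in number, and together they contribute at most $H$ to the time and to the change of any depth.*

(d) *Near a vertex, $\frac12\le r_i/\bar r_i\le2$ for every nonbasic $i$.*

(e) *Every stay is preceded by a far iterate, and its first step has $t\le H$. A vertex that has been left for another is never visited again.*

PROOF. The step satisfies $t\ge\beta/\|Dr\|_\infty$, which gives the first claim in (a). By Dikin's formula [11], $w$ is a convex combination of the basic dual solutions, so $|r_i|\le G$. A distance $y$ to a bound changes by at most $ty^2|r_i|$ and remains at least $\beta y$. This gives the second claim.

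Let $I=\{i:|r_i|<1/G\}$. Since $c\cdot g=r\cdot g$ for circuits, the columns in $I$ are independent. Put $\Delta=x^+-x$. The objective falls by $\sum|r_i||\Delta_i|\ge G^{-1}\sum_{i\notin I}|\Delta_i|$, and $A\Delta=0$ determines the other components of $\Delta$. Only the first two conditions on $G$ were used, so (b) follows. An inequality of this kind is due to Tseng and Luo [9].

If $\|Dr\|<\delta/G^2$, then $d_i<\delta$ outside $I$. Extend $I$ to a basis and round the nonbasic variables to their nearer bounds. The basic variables move by at most $nG\delta$, so the resulting basic solution is feasible and $x$ is near it. Hence far iterates have $\|Dr\|\ge\delta/G^2$. By (a), their total time is at most $G^{25}$. This proves (c).

Near a vertex the basic variables have $d_i\ge1/(2G)$. From $AD^2r=0$ we get $|r_i|\le4nG^6\delta^2$ for these variables. Now $r-\bar r=(A_B^{-1}A)^Tr_B$ gives (d).

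A step preserves at least the fraction $\beta$ of each distance to a bound, so it cannot lead from near one vertex to near another. At the start of a stay some nonbasic variable has $d_i\ge\beta\delta$, and (a) and (d) give $t\le H$. Finally, objective values near one vertex differ by at most $2nG\delta$. By (b), this is too little to pay for a visit to another vertex. □

During a stay, a nonbasic variable is *improving* if the sign of $\bar r_i$ moves it away from its bound, and *resting* otherwise. Its *wake time* $\tau_i$ is its depth at that bound divided by $|\bar r_i|$. A stay can end only when an improving variable gets farther than $\delta$ from its bound.

Let $\Lambda\ge8\log H$. The next result is the source of the example. While the algorithm waits for one variable to wake, every improving variable with a comparable wake time loses a fixed power of its depth.

PROPOSITION 2. *There is an integer $K$, depending only on $\beta$, with the following property. Put $P=\Lambda^K$. Consider a stay of duration $T$ in which the least initial wake time of an improving variable is $\tau\le2^{3\Lambda}$. Let $\tau_i$ and $\tau_i'$ be the wake times at its first iterate and after its last step.*

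(a) *$T\le P\max(\tau,H)$.*

(b) *Resting variables have $\tau_i'\asymp\tau_i+T$. Improving variables have $\tau_i'\ge\tau_i-2T$.*

(c) *If $\tau\ge2^{\Lambda/4}$, then $T\ge\tau/4$. Moreover, for an improving variable with $\tau_i=\rho\tau$, the loss $\lambda=\log(\tau_i/\tau_i')$ satisfies*

$$\Lambda\rho^{-K}/K-1\le\lambda\le K\Lambda\rho^{-1/K}+1.$$

PROOF. By Proposition 1(d), one step replaces $\tau_i$ by

$$\frac{\tau_i}{1\pm\omega t/\tau_i},\qquad \beta^2/2\le\omega\le2, \tag{4}$$

with the plus sign for an improving variable. For a resting variable, $\omega t/\tau_i\le1-\beta$. Part (b) follows.

Let the steps be $t_0,\dots,t_{q-1}$, and put $L_k=t_0+\dots+t_{k-1}$. Every step but the last is limited by a resting variable, since any other limit would move a coordinate by at least $\beta/(2G)$. Thus $t_k\asymp\tau_i$ for that variable, and (4) gives $t_k\ge c_0L_k$ and $t_{k+1}\le Ct_k$. Since $t_0\le H$, we have

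$$t_k\le H+CL_k\quad(k<q),\qquad t_k\ge c_0L_k\quad(k<q-1). \tag{5}$$

For $\sigma\ge H$, let $k(\sigma)$ be the last $k\le q$ with $L_k\le\sigma/4$. An improving variable with initial wake time $\sigma$ has loss $\lambda_k$ after $k$ steps, where by (4)

$$2\lambda_k+\log(\omega t_k/\sigma)\le\lambda_{k+1}\le2\lambda_k+\log(1+2t_k/\sigma).$$

We have $\lambda_{k(\sigma)}\le1$ and $t_{k(\sigma)+j}\le C^{j+1}\sigma$, so $\lambda_{k(\sigma)+j}\le C2^j$. On the other hand, (5) gives $\omega t_k\ge2\sigma$ for $k(\sigma)+C\le k<q-1$. In this range $\lambda_{k+1}\ge2\lambda_k+1$. Consequently the stay is finite and

$$1+\lambda_q\asymp2^{\,q-k(\sigma)}. \tag{6}$$

The lower bound in (6) also holds if the initial wake time is less than $\sigma$.

No wake time falls below $G^{-2}$. Taking $\sigma=\max(\tau,H)$ therefore gives $2^{q-k(\sigma)}\le C\Lambda$, and (5) gives (a).

For (c), the variable that ends the stay has $\tau_i'\le H$. Hence $T\ge\tau/4$, and the loss of that variable is at least $\Lambda/8$. By (6), $2^{q-k(\tau)}\asymp\Lambda$. By (5), $k(\rho\tau)-k(\tau)\le C\log\rho+C$. The same difference is at least $c_0\log\rho-C$ unless $k(\rho\tau)=q$, in which case $\lambda\le1$. Now apply (6) with $\sigma=\rho\tau$. □

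PROPOSITION 3. *Suppose that all stays in a stretch of iterations have the same basis. Let $i$ be nonbasic, and let $\tau$ be its depth at the beginning of the stretch divided by $|\bar r_i|$. If $\tau+H^2\le2^{3\Lambda}$, then the stays in which $i$ is improving have total duration at most $nP(\tau+H^4)$.*

PROOF. Each nonbasic variable is improving at just one of its bounds. Its depth at that bound decreases during stays, and far iterates add at most $H$ in total. So once the variable has been farther than $\delta$ from that bound, this depth is at most $2H$ for the rest of the stretch.

A stay with an improving variable of initial depth at most $2H$ has $\|Dr\|\ge\beta/(4GH)$ throughout. By Proposition 1(a), such stays last at most $H^3$ in total. Every other stay ends when a variable leaves its improving bound for the first time, so there are at most $n$ of them. If $i$ is improving in one of these, its duration is at most $P(\tau+H^2)$ by Proposition 2(a). □

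**4. The Example.** The problem is assembled from copies of one small problem, which we call a *station*. It has nine variables $0\le\xi_v\le1$, with columns $a_v$ and costs $-\pi_v$, given in Table 1. The columns sum to zero. Variables 4, 5 and 9 are called *late*, and the other six are *early*.

**Table 1.** The station.

| $v$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Row 1 | −16 | 3 | 18 | −21 | 1 | 1 | 5 | 1 | 8 |
| Row 2 | −1 | −2 | 2 | 0 | 0 | 0 | −3 | 8 | −4 |
| Row 3 | −2 | −1 | 2 | −1 | −4 | 6 | −6 | 8 | −2 |
| Row 4 | −2 | −1 | −1 | 2 | 8 | −2 | −6 | −2 | 4 |
| $\pi_v$ | 120 | 6 | 120 | 126 | 4 | 4 | 6 | 1 | 1 |

The constraints are $s+\sum a_v\xi_v=b'$, with slacks $s\ge0$ of cost zero and a small $b'>0$. A *position* specifies which of these thirteen variables are basic and at which bounds the others lie. If $p$ is the vector of reduced costs of the slacks, the reduced cost of variable $v$ is $p\cdot a_v-\pi_v$.

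Table 2 lists ten positions and can be checked by substitution. Values are shown in the limit $b'\to0$. Every nonbasic variable that is not listed as improving is resting, with nonzero reduced cost. The two entries in parentheses have reduced cost zero for the moment.

**Table 2.** Ten positions.

| | At upper bound | Basic | $p$ | Improving |
|---|---|---|---|---|
| 0 | none | $s=b'$ | $0$ | 1–9 |
| 1 | 1 | $\xi_2=\frac13,\ \xi_3=\frac56,\ s_3=\frac23,\ s_4=\frac{19}6$ | $(6,6,0,0)$ | 4 |
| 2 | 1, 3 | $\xi_2=\frac12,\ \xi_4=\frac16,\ s_3=\frac23,\ s_4=\frac{19}6$ | $(-6,-12,0,0)$ | $s_1,s_2$, 5, 6, 8, 9, (7) |
| 3 | 1–4 | $\xi_5=\frac25,\ \xi_6=\frac35,\ s_1=15,\ s_2=1$ | $(0,0,1,1)$ | 7 |
| 4 | 1–4, 6 | $\xi_5=\frac23,\ \xi_7=\frac29,\ s_1=\frac{119}9,\ s_2=\frac53$ | $(0,0,-1,0)$ | $s_3$, 8, $(s_4)$ |
| 5 | 1–6 | $\xi_7=\frac23,\ s_1=\frac{32}3,\ s_2=3,\ s_3=4$ | $(0,0,0,-1)$ | $s_4$, 9 |
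| 6 | 1–7 | $s=(9,4,6,2)$ | $0$ | 8, 9 |
| 7 | 1–7 | $\xi_8=\frac12,\ s_1=\frac{17}2,\ s_3=2,\ s_4=3$ | $(0,\frac18,0,0)$ | 9 |
| 8 | 1–8 | $\xi_9,s_1,s_3,s_4$ | $(0,-\frac14,0,0)$ | $s_2$ |
| 9 | 1–9 | $s=b'$ | $0$ | none |

In position 8 we have $\xi_9=1-b_2'/4$. This position is feasible when $b_2'$ is much smaller than the other components of $b'$.

No entry of Row 1 is zero. Also, in positions 3, 4 and 5 the signs of $p\cdot a_v$ are

$$(+,+,-)\ \text{ for late }v,\qquad (+,-,+)\ \text{ or }\ (-,+,+)\ \text{ for early }v. \tag{7}$$

We now replace the columns, once and for all, by nearby rational columns that still sum to zero. We keep all the strict inequalities above and require the following general position condition.

(GP) *Take a nonempty set of station columns, and three further columns from the station or the identity matrix, leaving at least one station column unused. Then the sum of the set is not in the span of the three.*

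This is possible because any eight station columns can be varied freely.

Let $C_0$ be an absolute integer constant, fixed below. Put $h=2K^2+C_0+1$ and

$$\rho_1=N^{2K},\quad\rho_2=N^{K(h+1)},\quad\Lambda=N\rho_2^K,\quad\mu=\Lambda/N^h,\quad M=2^\mu.$$

Adjust $\pi_7$ slightly so that variable 7 has reduced cost $-1/\rho_1$ in position 2. Then adjust $\pi_5$ slightly so that $s_4$ has reduced cost $-1/\rho_2$ in position 4. The two entries in parentheses are now improving.

The full problem has stations $j=1,\dots,2N$. Station $j$ has *level* $\ell(j)=\lceil j/2\rceil$ and scaling matrix

$$E_j=\operatorname{diag}\big(M^{j+12\ell(j)},\,M^{j},\,M^{4j},\,M^{4j}\big).$$

The problem is

$$\text{minimize }\ x_0-\sum_{j,v}\pi_vx_{jv}\quad\text{subject to}\quad s+\sum_{j,v}E_ja_v\,x_{jv}=b,$$

with $0\le x_0\le1$ and $0\le x_{jv}\le U_{\ell(j)}$. The slacks are nonnegative and have redundant upper bounds, more than twice their largest feasible values. The variable $x_0$ always decreases. Its only purpose is to be resting in the first stay.

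The remaining data are chosen in this order.

1. Add $\eta,\eta^2,\dots,\eta^n$ to the costs, with $\eta$ so small that Assumption (3) holds and the reduced costs used below change by a factor $1+o(1)$.
2. Take an integer $G_0\ge n$ as in Proposition 1(b) that also bounds the entries of $A$ and all the $|\bar r_i|$. Put $U_\ell=G_0^{4(N+1-\ell)}$.
3. Take $b=(1,M^{-20N},1,1)$, and perturb it by powers of a much smaller number so that Assumption (2) holds.

The usual bounds on determinants and on roots of polynomials show that all these data have at most $N^{O(1)}\mu$ bits, with an absolute exponent. We can therefore fix $C_0$ so that $\log H\le N^{C_0}\mu$. Note that $H\ge M^{14N}$ and $P=M^{o(1)}$.

Write $f\ll g$ if, for every fixed $C$, we have $H^Cf\le g$ when $N$ is large. The losses in Proposition 2(c) now satisfy

$$\begin{aligned}
\lambda&\ge c_0\Lambda&&\text{if }\rho\asymp1,\\
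c_0N\log H\le\lambda&\le C\Lambda/N^2&&\text{if }\rho\asymp\rho_1,\\
c_0N\le\lambda&\le C\mu/N&&\text{if }\rho\asymp\rho_2.
\end{aligned} \tag{8}$$

A station is *full* if all its variables are within $\delta$ of their upper bounds, and *empty* if they are all within $\delta$ of zero. In either case its columns cancel at the corresponding vertex.

An empty station is *armed at scale* $\theta$ if its early variables have depths within a factor $C_*$ of $\theta$, and its late variables have depths within a factor $C_*$ of $\kappa\theta$ for some $\kappa\in[P^2,M]$. It is *freshly armed* if this holds with $C_*/2$ in place of $C_*$. The constant $C_*$ is fixed in the next section.

**5. The Run of One Station.** An armed station passes through the ten positions and becomes full. On the way it rewinds all stations of higher level. Positions 1 and 2 reduce their depths, and positions 3, 4 and 5 empty and rearm them. The other station of its own level is deep enough to be left undisturbed.

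Fix a station $i$ of level $\ell$. Its variables and the slacks are *heavy*. The variables of stations of level greater than $\ell$ are *light*. The remaining variables are *spectators*.

While the spectator stations are full or empty, we divide the constraints by $U_\ell E_i$ and measure station $i$ in units of $U_\ell$. The heavy variables then satisfy the constraints of Table 2 with a right-hand side that is $o(1)$, whatever the light variables do. Hence positions 1 to 5 are feasible for all light values. All ten positions are feasible if the light stations are full or empty. In a position with vector $p$, variable $v$ of station $j$ has reduced cost

$$p\cdot E_i^{-1}E_ja_v-\pi_v, \tag{9}$$

up to the perturbation of the costs.

Call a position *firm* if it has four basic heavy variables, each at least $c_0$ from its bounds in these units. Positions 1 to 5 are firm. Put $\varepsilon_\ell=nG_0U_{\ell+1}+1$. This bounds the difference in objective value between two stays with the same firm position and the same bounds for the spectators. Since $G_0\varepsilon_\ell=o(U_\ell)$, Proposition 1(b) gives the following fact.

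(F) *After a stay in a firm position, the position cannot change until the objective has fallen by more than $\varepsilon_\ell$.*

PROPOSITION 4. *Consider a far iterate at which the spectator stations are full or empty. Let $F$ be a set of heavy variables and $J$ a set of light variables, and call all other variables held. Suppose that the variables in $F\cup J$ have depth at most $\sigma$, where $H\le\sigma\le2^{2\Lambda}$, and that held variables have depth $\gg\sigma$. If $J\ne\emptyset$, suppose also that station $i$ has a held variable at each of the two bounds.*

*Then within time $H^{O(1)}\sigma$ a stay begins at the optimal vertex of the face on which the held variables are at their nearer bounds. The depths of the held variables change by a factor $1+o(1)$.*

PROOF. As long as the elapsed time is $H^{O(1)}\sigma$, Proposition 1(a) keeps the held variables in place, so all stays are on this face.

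No position is left and then revisited. For $J=\emptyset$ this is Proposition 1(e). For $J\ne\emptyset$, condition (GP) shows that every position on the face is firm. Indeed, otherwise a nonempty sum of station columns would lie within $o(1)$ of the span of three others, with the variable held at zero unused. Now (F) applies.

There are at most $3^{13}$ positions, and each determines the basis. On entering one after elapsed time $T$, the variables in $F\cup J$ have depth at most $\sigma+HT$. By Proposition 3, the stays in that position at which one of them is improving last at most $H^{O(1)}(\sigma+T)$. So within time $H^{O(1)}\sigma$ a stay begins at which none of them is improving. Its vertex is the optimum of the face, which is unique by Assumption (3). □

PROPOSITION 5. *Suppose that a stay begins at which the slacks are basic and station $i$, of level $\ell$, is armed at scale $\theta\in[2^{\Lambda/2},2^{2\Lambda}]$. Suppose also the following.*

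(i) *Every station $j<i$ is full, or is empty with all depths at least $H^2\theta$.*

(ii) *If $i$ is odd, every station $j>i$ is armed at scale $\theta M^{4(j-i)}$.*

(iii) *If $i$ is even, every station $j>i$ is full, with all depths at most $\theta$.*

*Then within time $M^2\theta$ another stay begins at which the slacks are basic and station $i$ is full. Full spectator stations remain full, and the depths in empty ones change by a factor $1+o(1)$. Every light station $j$ is freshly armed at scale $\theta'M^{4(j-2\ell-1)}$, for some $\theta'$ with*

$$\theta\,2^{-\Lambda/(2N)}\le\theta'\le\theta/H^4.$$

PROOF. We follow Table 2. In each position $k$ we single out one long stay, of duration $T_k$. Each such stay is analyzed by Proposition 2, and each transition by Proposition 4. At the end of a stay, the basic variables and the variable that ended the stay have depth at most $H$. Unless stated otherwise, a transition has $J=\emptyset$ and $\sigma=H$.

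*Position 0.* The least wake time is $\asymp\theta$, so $c_0\theta\le T_0\le CP\theta$. By (8), the early variables of station $i$ end with depth at most $\theta2^{-c_0\Lambda}$. All other improving variables have wake times at least $c_0P^2\theta$ and barely change. Resting variables end with depth at least $c_0\theta$. Apply Proposition 4 with $\sigma=\max(H,\theta2^{-c_0\Lambda})$ and with $F$ consisting of the slacks and the early variables of station $i$. It leads to position 1 in time $\ll\theta$.

*Spectators in positions 1 and 2.* We shall see that these two positions take time at most $CP^2M\theta$. By (9), the variables of full spectator stations are resting in both positions, as is $x_0$. The empty stations $j<i$ are too deep to be affected. If $i$ is odd, station $i+1$ has depths at least $c_0M^4\theta$. Its reduced costs are $O(M)$, because only $p_1$ and $p_2$ are nonzero. So its wake times are at least $c_0M^3\theta$, and its depths change by a factor $1+o(1)$.

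*Position 1.* For a light station $j$, the first row dominates (9). Its reduced costs have magnitude

$$\asymp M^{\,j-i+12(\ell(j)-\ell)}\ge M^{4(j-i)+3},$$

where we used $j-i\le3(\ell(j)-\ell)$. Under either (ii) or (iii), every light wake time is therefore at most $C\theta/M^2$.

Consider the stays up to the first one at which no light variable is improving. While they are in position 1, Proposition 3 bounds their total duration by $o(\theta)$. In this time variable 4 and the spectators remain in place. The other nonbasic heavy variables are resting, so the objective falls by at most $\varepsilon_\ell$. By (F), the next stay is in position 1 as well.

We thus reach a stay in position 1 at which all light variables are resting. It is ended by variable 4, and $c_0\kappa\theta\le T_1\le CP\kappa\theta$. Afterwards every light variable, and every nonbasic heavy variable except 4, has wake time $\asymp T_1$. The transition with $F=\{2,3,4,s_3,s_4\}$ leads to position 2.

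*Position 2.* The sign of $p_1$ has been reversed, so every light variable is now improving, with wake time $\asymp T_1$. The same holds for $s_1,s_2,5,6,8,9$. Variable 7 has wake time $\asymp\rho_1T_1$. Hence $T_2\le CPT_1$. By (8), variable 7 ends with a depth $\zeta$ that satisfies

$$T_12^{-C\Lambda/N^2}\le\zeta\ll\theta, \tag{24}$$

while the other variables just named end with depth $\ll\zeta$. Apply Proposition 4 with $J$ equal to all light variables, and with $F$ equal to all heavy variables except 1, 3 and 7. It leads, in time $\ll\zeta$, to a stay in position 3 at which all light variables are resting.

The rest of the run will take time $\ll\theta$. The spectators have depth at least $c_0\theta$, so they play no further part.

*Position 3.* This stay is ended by variable 7, and $c_0\zeta\le T_3\le CP\zeta$. Afterwards all light variables, and $s_3,s_4,8,9$, have wake times $\asymp T_3$. In positions 3 to 5, the reduced cost of a light variable of station $j$ has magnitude $\asymp M^{4(j-i)}$ and the sign given in (7). In particular, the late light variables are now at zero. The transition with $F=\{5,6,7,s_1,s_2\}$ leads to position 4.

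*Position 4.* By (7), the early light variables are improving, with wake times $\asymp T_3$. So are $s_3$ and variable 8. The slack $s_4$ has wake time $\asymp\rho_2T_3$. Hence $c_0T_3\le T_4\le CPT_3$. The late light variables and variable 9 are resting, and end with wake times $\asymp T_4$.

Let $\lambda$ be the loss of $s_4$. By (8), $c_0N\le\lambda\le C\mu/N$, whereas the early light variables, $s_3$ and variable 8 lose at least $c_0\Lambda$. Apply Proposition 4 with $J$ equal to the early light variables and $F=\{5,7,8,s_1,s_2,s_3\}$. It leads, in time $\ll T_32^{-\lambda}$, to a stay in position 5 at which the early light variables are resting. By (7), they are at zero. All light stations are now empty.

*Position 5.* Here $s_4$ has wake time $\asymp T_32^{-\lambda}$. The other improving heavy or light variables have wake times $\asymp T_4$. Thus $s_4$ ends the stay, and

$$c_0T_32^{-\lambda}\le T_5\le CPT_32^{-\lambda},\qquad P^2\le T_4/T_5\le M.$$

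Afterwards, in a light station $j$, the early variables have depth $\asymp T_5M^{4(j-i)}$ and the late ones have depth $\asymp T_4M^{4(j-i)}$. Variables 8 and 9 have depths $\asymp T_5$ and $\asymp T_4$.

The constants here come only from Table 1 and Proposition 2, because position 3 erased the earlier depths. They do not depend on $C_*$. We can therefore fix $C_*$ large enough that the light stations are freshly armed, with room to spare, with $\theta'=T_5M^{4(2\ell+1-i)}$. The bounds on $\theta'$ follow from the bounds on $\zeta$. The transition with $F=\{7,s_1,\dots,s_4\}$ leads to position 6.

*Positions 6, 7 and 8.* These stays are ended in turn by variable 8, variable 9 and $s_2$. Their durations satisfy

$$T_6\le CPT_5,\qquad T_7\le CPT_4,\qquad T_8\le CPT_7.$$

The transitions use $F=\{8,s_1,\dots,s_4\}$, then $F=\{8,9,s_1,s_3,s_4\}$, and then $F=\{9,s_1,\dots,s_4\}$. The total time is at most $CP^2MT_5$.

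In these positions only $p_2$ can be nonzero, so the reduced costs of a light station $j$ are $O(M^{j-i})$. Its depths change by at most $CP^2M^{1+j-i}T_5$, which is $o(T_5M^{4(j-i)})$. It therefore remains freshly armed when position 9 is reached.

The whole run takes time at most $CP^2M\theta\le M^2\theta$. □

**6. The Recursion.**

PROPOSITION 6. *Suppose that a stay begins at which the slacks are basic. Suppose that every station $j$ of level at least $\ell$ is freshly armed at scale $\theta M^{4(j-2\ell+1)}$, where*

$$2^{\Lambda-(\ell-1)\Lambda/(2N)}\le\theta\le2^\Lambda.$$

*Suppose also that every station of smaller level is full, or is empty with all depths at least $H^3\theta$.*

*Then within time $M^7\theta$ a stay begins at which the slacks are basic and all stations of level at least $\ell$ are full. Each station of smaller level remains full or empty, as it was. In between there are $2^{N-\ell+2}-2$ runs of stations.*

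PROOF. We use downward induction on $\ell$. For $\ell=N$, omit both uses of the induction hypothesis below.

Proposition 5 fills station $2\ell-1$ and rearms the higher levels at a scale $\theta'\le\theta/H^4$. Station $2\ell$ still has depths at least $\theta\ge H^3\theta'$. So the induction hypothesis applies, and the higher levels become full within time $M^7\theta'$.

By Proposition 1(a), their depths are then at most $H+HM^7\theta'\le\theta$. For the same reason, the depths of station $2\ell$ have changed by a factor $1+o(1)$. That station is therefore armed at scale $M^4\theta$, and Proposition 5 applies to it under (iii). It becomes full and rearms the higher levels. A second use of the induction hypothesis fills them again.

The total time is at most $M^2\theta+M^6\theta+2M^{11}\theta/H^4\le M^7\theta$. This is too short to change the depths of the empty stations of smaller level by more than a factor $1+o(1)$. The number $R_\ell$ of runs satisfies $R_N=2$ and $R_\ell=2+2R_{\ell+1}$. □

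PROOF OF THE THEOREM. Start with $x_0=\frac12$. Give the early variables of station $j$ the value $2^{-\Lambda}M^{-4(j-1)}$, and the late ones $1/M$ times this value. The constraints determine positive slacks. This point is far and has polynomial encoding length.

By Proposition 1(c), the depths change by at most $H$ before the first stay. That stay satisfies the hypotheses of Proposition 6 with $\ell=1$ and $\theta=2^\Lambda$. There are $1+R_2=2^N-1$ runs before station 2 begins its own, and each run takes at least nine iterations. Thus station 2 is empty throughout the first $2^N$ iterations.

The optimal vertex is the one at which the slacks are basic, $x_0=0$, and all stations are full. Put $\Pi=\sum\pi_v$. The initial gap is $(2+o(1))\Pi U_1$. While station 2 is empty, the gap is at least $(1-o(1))\Pi U_1$. Rescaling the starting point to $\mathbf 1$ completes the proof. □

**7. Comparison with Two Polynomial Cases.** We first show that the discrete steps are essential. The proof uses the linearization of trajectories by the Legendre transform [3].

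PROPOSITION 7. *Fix $m$. Along any solution of $dx/dt=-D^2r$ with $D_{ii}=d_i$, the vector $x-u/2$ takes $O(n^{m+1})$ sign patterns.*

PROOF. Let $\phi_i$ be the antiderivative of $1/d_i^2$ that vanishes at $u_i/2$, and let $W(t)=\int_0^tw$. Then

$$\phi_i(x_i(t))=\phi_i(x_i(0))-tc_i+(A^TW(t))_i.$$

So the signs are determined by the location of $(t,W(t))$ in an arrangement of $n$ hyperplanes in $\mathbb R^{m+1}$. □

The iterates in our example take at least $2^N$ sign patterns. Indeed, the vertices reached at the ends of the runs are distinct by Proposition 1(e), and each is determined by its set of full stations.

The upper bounds are essential too.

PROPOSITION 8. *Fix $\beta$. If* (1) *satisfies the Assumptions and has $V$ vertices, then the gap falls below $\varepsilon$ in a number of iterations that is polynomial in $V$, in $\log(1/\varepsilon)$, and in the encoding length of the problem and of $x^0$.*

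PROOF. Take $G$ larger than the initial depths, so that $x^0$ is far, and take $\Lambda=C(V\log H)^2$. By Propositions 1(e) and 3, each nonoptimal vertex multiplies the sum of $H$ and the elapsed time by at most $PH^{O(1)}$. Hence all depths are at most $2^\Lambda$ until a stay at the optimal vertex begins. Until then, each step lowers the objective by at least $2^{-\Lambda}/H$.

Suppose that $c\cdot x$ lies between two consecutive vertex values, at distance $e$ from the nearer one. Then $x$ is a convex combination of points, at the same objective value, on edges that cross this whole range. So there is a vector $g$ with $x\pm g$ feasible and $c\cdot g=e$. Since $|g_i|\le d_i$, we have $e=r\cdot g\le\sqrt n\,\|Dr\|/\beta$, and the step lowers the objective by at least $\beta^2e/\sqrt n$. Each range is therefore crossed in $O(\sqrt n\,\Lambda)$ iterations.

The stay at the optimal vertex never ends. During it, the gap is at most $C\sqrt n\,\|Dr\|$ by Proposition 1(d). So the gap decreases by a factor $1-c_0/\sqrt n$ at each step. □

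A nondegenerate problem with a bounded feasible region and no upper bounds becomes a case of (1) when large, generic, redundant bounds are added. It has at most $n^m$ vertices. For fixed $m$, the basic algorithm of [12] is thus polynomial on such problems, while its extension to upper bounds is already exponential for $m=4$.

**References**

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, **2** (2018), 140–178.

[2] E. R. Barnes, A variation on Karmarkar's algorithm for solving linear programming problems, *Math. Programming*, **36** (1986), 174–182.

[3] D. A. Bayer and J. C. Lagarias, The nonlinear geometry of linear programming II, *Trans. Amer. Math. Soc.*, **314** (1989), 527–581.

[4] I. I. Dikin, Iterative solution of problems of linear and quadratic programming, *Soviet Math. Dokl.*, **8** (1967), 674–675.

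[5] R. Koenker and B. J. Park, An interior point algorithm for nonlinear quantile regression, *J. Econometrics*, **71** (1996), 265–283.

[6] W. F. Mascarenhas, The affine scaling algorithm fails for stepsize 0.999, *SIAM J. Optim.*, **7** (1997), 34–46.

[7] N. Megiddo and M. Shub, Boundary behavior of interior point algorithms in linear programming, *Math. Oper. Res.*, **14** (1989), 97–146.

[8] T. Terlaky and T. Tsuchiya, A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm, *Appl. Math. Optim.*, **40** (1999), 287–314.

[9] P. Tseng and Z.-Q. Luo, On the convergence of the affine-scaling algorithm, *Math. Programming*, **56** (1992), 301–319.

[10] T. Tsuchiya and M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, *SIAM J. Optim.*, **5** (1995), 525–551.

[11] R. J. Vanderbei and J. C. Lagarias, I. I. Dikin's convergence result for the affine-scaling algorithm, *Contemp. Math.*, **114** (1990), 109–119.

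[12] R. J. Vanderbei, M. S. Meketon, and B. A. Freedman, A modification of Karmarkar's linear programming algorithm, *Algorithmica*, **1** (1986), 395–407.

[13] A. Vattani, $k$-means requires exponentially many iterations even in the plane, *Discrete Comput. Geom.*, **45** (2011), 596–616.

[14] E. Zemel, An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems, *Inform. Process. Lett.*, **18** (1984), 123–128.
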